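# Escaping the Single-Message Collapse of Pure Differential Privacy via Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balcer and Cheu proved that, under pure differential privacy, shuffling one message per user achieves nothing beyond the local model. We ask what happens when such a shuffle is repeated and its outputs are public. For binary sums over $n$ users, two rounds still require error $n^{1/2-o(1)}$. Three rounds achieve error $\tilde O(n^{1/4})$, and four rounds match the *central* model. In particular, four anonymous messages per user suffice for optimal accuracy with $\delta=0$, where earlier non-interactive protocols send $\Omega(\log n)$.

## 1 Introduction

In the *local model* of differential privacy, users trust no one with their data. This is costly: a sum of $n$ bits can only be estimated to within about $\sqrt n$, even with interaction [BNO08, CSS12]. In the *central model*, a trusted curator achieves error $O(1/\varepsilon)$ [DMNS06].

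The *shuffled model* [BEM+17, CSU+19] narrows this gap by hiding who sent each message. Balcer and Cheu [BC20] identified a setting where this anonymity is useless. If each user sends one message and privacy is pure, then the randomizer must already be locally private. Their proof considers the rare event that all users send the same thing, which leaves the shuffler nothing to hide.

That event is visible in the shuffler's output. Users who get to speak again could check for it first. This suggests a question:

> *Does the collapse to the local model survive when a single-message shuffler is used more than once? If not, how many uses does it take to escape?*

### 1.1 Our Results

In Section 3, we show that a constant number of rounds closes the whole gap. The informal statements treat $\varepsilon\le 1$ as fixed and $n$ as large.

**Theorem 1.1 (Informal).** *There is an $\varepsilon$-differentially private protocol with four single-message rounds that estimates sums of values in $[0,1]$ with error $O(1/\varepsilon)$. For binary sums, its mean squared error is at most that of the central discrete Laplace mechanism plus $o(1)$.*

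The first three rounds ignore the data. In each, users send random tags and learn the rank of their own tag. The ranks have a publicly known total but secret owners, so they can serve as masks in the last round. A polynomial separation from the local model appears one round earlier.

**Theorem 1.2 (Informal).** *There is an $\varepsilon$-differentially private protocol with three single-message rounds that estimates binary sums with error $\tilde O(n^{1/4})$.*

In Section 4, we prove that three is the least number of rounds that permits a polynomial separation.

**Theorem 1.3 (Informal).** *Every $\varepsilon$-differentially private protocol with two single-message rounds has error $\sqrt n\cdot 2^{-O(\sqrt{\log n})}$ on binary sums, however long its messages are.*

### 1.2 Related Work

Table 1 places these results among the known bounds.

**Table 1.** Binary sums under pure differential privacy in the shuffled model.

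| Rounds | Total messages per user | Error | Source |
|---|---|---|---|
| 1 | 1 | $\Omega(\sqrt n)$ | [BC20] |
| 1 | $O_\varepsilon(\log n)$ | $O(\varepsilon^{-3/2})$ | [GGK+20] |
| 1 | $O_\varepsilon(n^{2.5})$ | $O(1/\varepsilon)$ | [CY22] |
| 1 | $O(\varepsilon^{-1}\log n)$ expected | $O(1/\varepsilon)$ | [GKM23] |
| 2 | 2 | at least $n^{1/2-o(1)}$ | Theorem 4.1 |
| 3 | 3 | $\tilde O(n^{1/4}\varepsilon^{-3/2})$ | Theorem 3.4 |
| 4 | 4 | $O(1/\varepsilon)$ | Theorem 3.3 |

Our gain over [GKM23] is in the number of anonymous messages, which becomes a worst-case constant. Users still upload $O(\log n)$ bits in total. The cost is interaction: users must read the shuffler's earlier outputs. Constantly many messages were previously known to give central accuracy when $\delta>0$ [BBGN20, GMPV20].

Beimel, Haitner, Nissim and Stemmer [BHNS20] study multi-round shuffled protocols under approximate privacy and statistical security. Earlier, Ishai et al. [IKOS06] observed that two users obtain a secret bit from which of them sent the smaller random tag. Our ranks are the $n$-user version of that idea. Building one-time pads for a sum out of such bits takes $\Theta(\log n)$ messages per user.

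The four-round protocol rests on Eberhard's theorem about sums of three bijections [Ebe17], which extends [EMM19]. Splitting discrete Laplace noise among users is standard [BBGN20]. The plan of imitating a modular aggregator closely enough to retain pure privacy appears in [CY22]. The three-round protocol builds on the shuffled randomized response of [CSU+19] and, like [GGK+20], has users send pure noise with small probability.

## 2 Preliminaries

Two datasets in $\mathcal X^n$ are *neighbors* if one row differs. An algorithm $\mathcal M$ is *$\varepsilon$-differentially private* [DMNS06] if $\Pr[\mathcal M(\vec x)\in T]\le e^\varepsilon\Pr[\mathcal M(\vec x\,')\in T]$ for all neighbors and all events $T$. Errors are stated for unnormalized sums.

**Definition 2.1 (Multi-Round Single-Message Protocol).** Each user holds an input and a private random string. In round $t=1,\dots,r$, each user computes one message from their input, their random string, and the earlier outputs $T_1,\dots,T_{t-1}$. The shuffler then publishes $T_t$, the list of these $n$ messages in uniformly random order. The analyzer's estimate is a function of the *transcript* $(T_1,\dots,T_r)$. The protocol is *$\varepsilon$-differentially private* if the transcript is.

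As in [BC20], all users run the same algorithm, follow it honestly, and know $n$. Messages come from a countable set. The case $r=1$ is the single-message model of [BC20], whose Claim 4.2 states:

**Claim 2.2 ([BC20]).** *The randomizer of an $\varepsilon$-differentially private one-round single-message protocol is itself $\varepsilon$-differentially private.*

For $\varepsilon_0\in(0,1]$, randomized response $\mathrm{RR}_{\varepsilon_0}(b)$ flips the bit $b$ with probability $1/(1+e^{\varepsilon_0})$. Given $u_i=\mathrm{RR}_{\varepsilon_0}(b_i)$ for independent bits $b_i$, let $\mathrm{Est}(\vec u)=\sum_i\frac{(e^{\varepsilon_0}+1)u_i-1}{e^{\varepsilon_0}-1}$. Each term ranges over an interval of length at most $3/\varepsilon_0$, so Hoeffding's inequality gives

$$\Pr\Big[\big|\mathrm{Est}(\vec u)-\textstyle\sum_i\mathbb E\,b_i\big|\ge t\Big]\le 2\exp\big(-2\varepsilon_0^2t^2/(9n)\big).\tag{1}$$

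## 3 The Power of Multiple Rounds for Sums

Both protocols in this section use ranks to mask the inputs, so that the analyzer can recover a noisy sum modulo some integer. A rough estimate from randomized response then selects the right integer in the residue class.

### 3.1 Secret Ranks

In a *rank round*, every user sends a uniformly random tag from $[n^6]$. The round *fails* if two tags coincide, which has probability at most $n^{-4}$. Otherwise, user $i$ records the position $a_i\in[n]$ of their tag in sorted order. If any rank round fails, all users send $\bot$ in the final round and the analyzer outputs $0$.

**Claim 3.1.** *The outputs of the rank rounds are independent of the data. Conditioned on any outputs without a failure, the rank vectors are independent and uniformly random permutations of $[n]$.*

*Proof.* The tags are i.i.d. and do not depend on the data. Hence every assignment of the published tags to the users is equally likely, independently in each round. ∎

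To prove privacy, it therefore suffices to analyze the final round with uniformly random rank vectors.

### 3.2 A Four-Round Protocol for Sums

We use Theorems 1.3 and 1.4 of [Ebe17] for the group $\mathbb Z_n$. Let $\sigma=n(n+1)/2$. For $w\in\mathbb Z_n^n$, define

$$\mathfrak S(w)=\exp\Big(-\frac1{2n^2}\sum_{g\in\mathbb Z_n}|\{i:w_i=g\}|^2\Big)\in[e^{-1/2},1].$$

**Theorem 3.2 ([Ebe17]).** *Let $a,b,c,c'$ be independent uniformly random bijections $[n]\to\mathbb Z_n$. Uniformly over $w$ with $\sum_i w_i\equiv3\sigma \pmod n$,*
$$\Pr[a+b+c=w]=(\mathfrak S(w)+o(1))\,n^{1-n}.$$
*Uniformly over $w$ with $\sum_i w_i\equiv4\sigma \pmod n$,*
$$\Pr[a+b+c+c'=w]=(1+O(1/n))\,n^{1-n}.$$

These estimates hold for every outcome, as pure privacy requires. The factor $\mathfrak S$ is not constant, but we will see that a single user has almost no effect on it.

Let $\mathrm{NB}(\rho)$ be the negative binomial distribution with mass $\binom{k+1/n-1}{k}(1-\rho)^{1/n}\rho^k$ at $k\ge0$. A sum of $n$ independent copies is geometric. So in Figure 1, the total noise $N=\sum_i\eta_i$ has the discrete Laplace distribution $\Pr[N=k]=\frac{1-\rho}{1+\rho}\rho^{|k|}$.

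> **Figure 1.** The protocol $\mathcal P^{\rm four}$, with parameters $\varepsilon_0,\varepsilon_1$, an integer $1\le K\le\sqrt n$, and $\rho=e^{-\varepsilon_1/K}$.
>
> **Randomizer** for user $i$ with $x_i\in[0,1]$:
> 1. Obtain ranks $a_i,b_i,c_i$ from three rank rounds.
> 2. Randomly round $Kx_i$ to an adjacent integer $v_i$ with $\mathbb E\,v_i=Kx_i$.
> 3. Let $\eta_i$ be the difference of two independent samples from $\mathrm{NB}(\rho)$.
> 4. Send $(y_i,u_i)$, where $y_i=v_i+\eta_i+a_i+b_i+c_i \bmod n$ and $u_i=\mathrm{RR}_{\varepsilon_0}(\mathrm{Ber}(v_i/K))$.
>
> **Analyzer:**
> 1. Let $V^*$ be the integer nearest to $K\cdot\mathrm{Est}(\vec u)$ that is congruent to $\sum_i y_i-3\sigma$ modulo $n$.
> 2. Output $V^*/K$, clipped to $[0,n]$.

**Theorem 3.3.** *Fix $\varepsilon\in(0,1]$ and $\beta\in(0,1/2]$. There is a nonnegative sequence $\gamma_n\to0$ such that the following hold for all sufficiently large $n$.*

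i. *For $\varepsilon_0\in(0,1]$ and $\varepsilon_1\in[\varepsilon/2,\varepsilon]$, the protocol $\mathcal P^{\rm four}$ is $(\varepsilon_0+\varepsilon_1+\gamma_n)$-differentially private, even if the last round is not shuffled.*

ii. *For binary inputs, an $\varepsilon$-differentially private choice of parameters has mean squared error at most $\frac{2e^{-\varepsilon}}{(1-e^{-\varepsilon})^2}+o(1)$.*

iii. *For inputs in $[0,1]$, an $\varepsilon$-differentially private choice of parameters has error $O(\frac1\varepsilon\log\frac1\beta)$ with probability at least $1-\beta$.*

iv. *Each user sends four messages of $O(\log n)$ bits.*

Part iv is immediate from the construction.

*Proof of Part i.* Couple the rounding on two neighboring datasets. It is then enough to compare fixed vectors $v,v'$ that differ in one coordinate, by at most $K$. Given $v$, the vectors $\vec u$ and $y$ are independent, and $\vec u$ is $\varepsilon_0$-differentially private. It remains to analyze $y$.

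Fix $y\in\mathbb Z_n^n$ and let $r=\sum_i(y_i-v_i)-3\sigma$. By Theorem 3.2,

$$\Pr[y\mid v]=n^{1-n}\sum_{\eta:\ \sum_i\eta_i\equiv r}\Pr[\eta]\,\big(\mathfrak S(y-v-\eta)+o(1)\big).\tag{2}$$

Changing one coordinate of $w$ changes $\ln\mathfrak S(w)$ by at most $1/n$. Call $\eta$ *sparse* if it has fewer than $m=\lceil n/\sqrt{\ln n}\,\rceil$ nonzero coordinates. For sparse $\eta$, we have $\mathfrak S(y-v-\eta)=(1+o(1))\,\mathfrak S(y-v)$.

The other terms of (2) are negligible. Indeed,
$$\Pr[\eta_i\ne0]\le2\big(1-(1-\rho)^{1/n}\big)=O\big(\tfrac{\log n}{n}\big),$$
so $\eta$ fails to be sparse with probability at most $2^n\cdot O(\frac{\log n}n)^m=e^{-\omega(n)}$. In contrast, every residue $r$ has $\Pr[N\equiv r]\ge\frac{1-\rho}{1+\rho}\rho^n=e^{-O(n)}$. Hence

$$\Pr[y\mid v]=(1+o(1))\;n^{1-n}\;\mathfrak S(y-v)\;\Pr[N\equiv r],$$

uniformly in $y$, $v$, $K$ and $\varepsilon_1$.

Replacing $v$ with $v'$ changes $\mathfrak S(y-v)$ by a factor of at most $e^{1/n}$. It moves $r$ by at most $K$, which changes $\Pr[N\equiv r]$ by a factor of at most $\rho^{-K}=e^{\varepsilon_1}$. The likelihood ratio is therefore at most $e^{\varepsilon_1+o(1)}$. ∎

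*Proof of Parts ii–iii.* Let $V=\sum_i v_i$. If no rank round fails, then $\sum_iy_i-3\sigma\equiv V+N \pmod n$. If in addition $|N|<n/4$ and $|K\cdot\mathrm{Est}(\vec u)-V|<n/4$, then $V^*=V+N$. By (1), the last condition fails with probability at most $2\exp(-\varepsilon_0^2n/(72K^2))$.

For Part ii, set $K=1$, $\varepsilon_0=n^{-1/4}$ and $\varepsilon_1=\varepsilon-\varepsilon_0-\gamma_n$. Then $V^*=\sum_ix_i+N$ except with probability $O(n^{-4})$. The error never exceeds $n$, so the mean squared error is at most $\mathrm{Var}(N)+o(1)$. Finally, $\mathrm{Var}(N)=2\rho/(1-\rho)^2$ and $\rho\to e^{-\varepsilon}$.

For Part iii, set $\varepsilon_0=\varepsilon/4$, $\varepsilon_1=\varepsilon/2$ and $K=\lfloor\varepsilon_0\sqrt{n/(72\ln(8/\beta))}\rfloor$. Each of the following events has probability at most $\beta/4$:

- Some rank round fails.
- $|K\cdot\mathrm{Est}(\vec u)-V|\ge n/4$.
- $|N|>(K/\varepsilon_1)\ln(8/\beta)$, a threshold that is below $n/4$ for large $n$.
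- $|V-K\sum_ix_i|>\sqrt{n\ln(8/\beta)}$.

If none occurs, the error is at most $\frac1{\varepsilon_1}\ln\frac8\beta+\frac1K\sqrt{n\ln(8/\beta)}=O(\frac1\varepsilon\log\frac1\beta)$. ∎

We fixed $\varepsilon$ because the first estimate in Theorem 3.2 comes without a rate. With one more rank round, the second estimate turns (2) directly into $(1+O(1/n))\,n^{1-n}\Pr[N\equiv r]$. That five-round variant has $\gamma_n=O(1/n)$ for all parameter values.

### 3.3 A Three-Round Protocol for Binary Sums

The sum of two rank vectors is far from uniform, so we need a different argument.

We start from shuffled randomized response with a small flip probability $p$. It violates pure privacy only when the number of flipped bits is far from its mean, which has probability $e^{-\Omega(\varepsilon^2pn)}$. Suppose that masks keep the likelihoods of all noisy counts within a factor $e^{O(B)}$ of each other. If $B\ll\varepsilon^2pn$, then no output is mainly explained by such a deviation. This lets even very weak masks restore pure privacy.

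> **Figure 2.** The protocol $\mathcal P^{\rm three}$. Here $\varepsilon_0=\varepsilon/80$, $q$ is the least power of two that is at least $9\sqrt{n\ln n}/\varepsilon_0$, and $p=Cq\ln^2 n/(\varepsilon^2n)$ for a large absolute constant $C$.
>
> **Randomizer** for user $i$ with $x_i\in\{0,1\}$:
> 1. Obtain ranks $a_i,b_i$ from two rank rounds.
> 2. Let $v_i$ be $x_i$, flipped with probability $p$.
> 3. With probability $n^{-4}$, let $\eta_i$ be uniform in $\mathbb Z_q$. Otherwise let $\eta_i=0$.
> 4. Send $(y_i,u_i)$, where $y_i=v_i+a_i+b_i+\eta_i\bmod q$ and $u_i=\mathrm{RR}_{\varepsilon_0}(v_i)$.
>
> **Analyzer:**
> 1. Let $V^*$ be the integer nearest to $\mathrm{Est}(\vec u)$ that is congruent to $\sum_iy_i-2\sigma$ modulo $q$.
> 2. Output $(V^*-pn)/(1-2p)$, clipped to $[0,n]$.

**Theorem 3.4.** *For any $\varepsilon\in(0,1]$ and any $n\ge3$ such that $p\le1/4$, the protocol $\mathcal P^{\rm three}$ satisfies the following.*

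i. *It is $\varepsilon$-differentially private.*

ii. *Its root mean squared error is $O(n^{1/4}\,\varepsilon^{-3/2}\log^{5/4}n)$.*

iii. *Each user sends three messages of $O(\log n)$ bits.*

The condition $p\le1/4$ implies $q\le n$ and $\varepsilon\ge1/n$, and Part iii follows. The next lemma gives the weak guarantee we need from the masks. It is proved in Appendix A.

**Lemma 3.5.** *Let $q\le n$ be a power of two, and let $F(w)=\Pr[a+b+\eta\equiv w \pmod q]$. There is a $B=O(q\log^2n)$ such that $e^{-B}\le q^nF(w)\le e^B$ for all $w\in\mathbb Z_q^n$.*

*Proof of Part i.* Fix an output $(y,\vec u)$ of the third shuffle. The vector $a+b+\eta$ is exchangeable, so shuffling the messages has the same effect as shuffling $v$ beforehand. Given $\sum_iv_i=k$, the output therefore has probability

$$\Phi(k)=\mathbb E_v\big[F(y-v)\cdot\Pr[\vec u\mid v]\big],$$

where $v$ is a uniformly random binary vector of weight $k$. Such vectors of weights $k$ and $k'$ can be coupled to differ in $|k-k'|$ positions. By Lemma 3.5,

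$$\Phi(k)\le e^{2B+\varepsilon_0|k-k'|}\,\Phi(k').\tag{3}$$

Consider neighbors that differ at user 1. Some $m\ge(n-1)/2$ other users hold a common bit. Let $Z\sim\mathrm{Bin}(m,p)$ be the number of flips among them, and condition on the flip coins of everyone else. On the two datasets, the output then has probabilities $\mathbb Ef(Z)$ and $\mathbb Ef(Z+1)$, in some order. Here $f$ is a shift or reflection of $\Phi$, so it also satisfies (3).

Let $\mu=mp$ and $\Delta=\varepsilon\mu/10$, noting that $\Delta\ge1$. For $|j-\mu|\le\Delta$,

$$\frac{\Pr[Z=j]}{\Pr[Z+1=j]}=\frac\mu j\cdot\frac{m-j+1}{m-\mu}\in[e^{-\varepsilon/2},e^{\varepsilon/2}].\tag{4}$$

We now bound the contribution of all other $j$. Let $Z'$ be either of $Z$ and $Z+1$, let $Z''$ be the other one, and put $D=|Z'-\mu|$. For $\lambda\in[0,1]$, the binomial moment generating function gives $\mathbb Ee^{\lambda D}\le2e^{\lambda+\lambda^2\mu}$. Taking $\lambda=2\varepsilon_0$,

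$$\mathbb E\big[e^{\varepsilon_0D}\,\mathbf 1_{D>\Delta}\big]\le e^{-\varepsilon_0\Delta}\,\mathbb Ee^{2\varepsilon_0D}\le3e^{-\varepsilon^2\mu/1600}.$$

A mode $j_0$ of $Z'$ lies within $2$ of $\mu$ and has probability at least $1/n$. Thus $f(j_0)\le n\,\mathbb Ef(Z')$. Comparing $f(Z')$ with $f(j_0)$ through (3),

$$\mathbb E\big[f(Z')\,\mathbf 1_{D>\Delta}\big]\le4n\,e^{2B-\varepsilon^2\mu/1600}\;\mathbb Ef(Z')\le\frac\varepsilon4\,\mathbb Ef(Z').$$

The last step holds for large $C$, because $\varepsilon^2\mu\ge(C/3)\,q\ln^2n$. Together with (4), this gives
$$(1-\varepsilon/4)\,\mathbb Ef(Z')\le e^{\varepsilon/2}\,\mathbb Ef(Z''),$$
and so $\mathbb Ef(Z')\le e^\varepsilon\,\mathbb Ef(Z'')$. Averaging over the conditioned coins completes the proof. ∎

*Proof of Part ii.* Except with probability $O(n^{-3})$, no rank round fails, $\eta=0$, and $|\mathrm{Est}(\vec u)-\sum_iv_i|<q/2$ by (1). In that case $V^*=\sum_iv_i$. The estimator $(\sum_iv_i-pn)/(1-2p)$ is unbiased and has variance at most $4pn=O(\sqrt n\,\varepsilon^{-3}\log^{5/2}n)$. The exceptional event adds $O(1/n)$ to the mean squared error. ∎

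### 3.4 Applications

Rank rounds do not depend on one another, so they can share a shuffle if the tags are labeled by round. Theorem 3.3 can thus be implemented with one data-independent shuffle of three messages per user, followed by one message sent in the clear.

The protocol also extends to histograms. For comparison, the non-interactive protocol of [GKM23] sends $O(\varepsilon^{-1}d\log n)$ messages in expectation for $d$ bins.

**Claim 3.6.** *Fix $\varepsilon\in(0,1]$. For large $n$ and $2\le d\le n$, there is an $\varepsilon$-differentially private protocol with $3d+1$ messages per user that estimates all $d$ counts to within $O(\varepsilon^{-1}\log d)$ with probability $99/100$.*

*Proof.* For each bin, run Theorem 3.3(ii) with privacy parameter $\varepsilon/2$ and its own rank rounds. Combine each user's $d$ final messages into one. Before the last shuffle, the $d$ executions are independent and private, and a change of input affects only two of them. Accuracy follows from a union bound over the discrete Laplace variables and the failure events. ∎

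## 4 Pure Differential Privacy with Little Interaction

In this section, we show that a second round brings no polynomial improvement for binary sums.

**Theorem 4.1 (Formalization of Thm. 1.3).** *Let $\varepsilon\le1$ and let $n$ be sufficiently large. For every $\varepsilon$-differentially private two-round single-message protocol, there is an $\vec x\in\{0,1\}^n$ on which the error is at least $\sqrt n\cdot2^{-O(\sqrt{\log n})}$ with probability at least $9/10$.*

After one round, users can behave differently according to their first messages. We can no longer ask them all to send the same second message. Instead, we reweight the possible second messages by a function $z$. For a distribution $P$, write $P(z)=\sum_yP(y)z(y)$.

Fix a first-round output $t=(m_1,\dots,m_n)$ of positive probability. Let $M^x$ be the distribution of the first message on input $x$. By Claim 2.2, $M^0$ and $M^1$ agree up to a factor $e^\varepsilon$. Let $P_j^x$ be the distribution of the second message of a user who holds $x$, sent $m_j$, and saw $t$.

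**Claim 4.2.** *For every bounded positive function $z$ and each $x\in\{0,1\}$,*
$$\frac1n\sum_{j=1}^n\frac{P_j^{1-x}(z)}{P_j^x(z)}\le8.$$

*Proof.* Consider the statistic $\mathbf 1[T_1=t]\prod_{y\in T_2}z(y)$. When all users hold $x$, its expectation is $\prod_jM^x(m_j)P_j^x(z)$. Now change one input. That user's position in $T_1$ is uniform, so the expectation is multiplied by
$$\frac1n\sum_j\frac{M^{1-x}(m_j)}{M^x(m_j)}\cdot\frac{P_j^{1-x}(z)}{P_j^x(z)}.$$
Privacy bounds this quantity by $e^\varepsilon$. In each term the first ratio is at least $e^{-\varepsilon}$, and $e^{2\varepsilon}\le8$. ∎

Claim 4.2 only controls an average over $j$, so it is useful only when one function $z$ exposes many positions at once. We find such functions by Poisson sampling at a sequence of rates.

Define the overlap $\theta_j=\sum_y\min(P_j^0(y),P_j^1(y))$. Let $L=\lceil\sqrt{\log_2n}\,\rceil\ge2$ and $\tau=2^{-9L}$.

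**Lemma 4.3.** *At least $n/2$ indices $j$ have $\theta_j>\tau^2/4$.*

*Proof.* Let $\Lambda=\frac1{2n}\sum_j(P_j^0+P_j^1)$, and discard messages outside its support. For $P=P_j^x$, define
$$\psi_P(\kappa)=\sum_y\min\big(P(y),\kappa\Lambda(y)\big).$$
We always have $\psi_P(\kappa)\le\kappa$, and $\psi_P(\kappa)=1$ once $\kappa\ge2n$.

For $s>0$, draw independent $N_y\sim\mathrm{Pois}(s\Lambda(y))$ and set
$$z_s(y)=\tau+\frac{N_y}{s\Lambda(y)}.$$
Almost surely only finitely many $N_y$ are nonzero, so Claim 4.2 applies to $z_s$. Let $s_\ell=\tau^{-\ell}/2$ and $Q_{j,\ell}=P_j^{\,\ell\bmod2}$, and define
$$R_{j,\ell}=\mathbb E\left[\frac{Q_{j,\ell+1}(z_{s_\ell})}{Q_{j,\ell}(z_{s_\ell})}\right].$$
By Claim 4.2 and Markov's inequality, at least $n/2$ indices satisfy $\sum_{\ell=0}^{L-1}R_{j,\ell}\le16L$. Fix such a $j$ and assume for contradiction that $\theta_j\le\tau^2/4$.

Let $w_0=\tau$ and $w_{\ell+1}=(1+24R_{j,\ell})\,w_\ell$. We prove by induction that

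$$\psi_{Q_{j,\ell}}(s_\ell w_\ell)\le w_\ell/2\qquad\text{for }0\le\ell\le L.\tag{5}$$

The case $\ell=0$ follows from $\psi_P(\kappa)\le\kappa$. For the inductive step, write $Q,s,w,R$ for the objects at level $\ell$, and $Q',s',w'$ for those at level $\ell+1$.

We have $Q(z_s)=\tau+X$, where $X=\sum_yN_y\,Q(y)/(s\Lambda(y))$. Since $\min(\cdot,w)$ is subadditive,
$$\mathbb E\min(X,w)\le\sum_ys\Lambda(y)\min\Big(\frac{Q(y)}{s\Lambda(y)},w\Big)=\psi_Q(sw)\le w/2.$$
So $X\le w$ with probability at least $1/2$.

Let $H=\{y:Q(y)\le sw\Lambda(y)\}$. We apply the Poisson identity $\mathbb E[N_y\,g(N_y)]=s\Lambda(y)\,\mathbb E[g(N_y+1)]$ to each term of the numerator of $R$. Since $\tau\le w$, this gives
$$R\ge\sum_yQ'(y)\;\mathbb E\left[\frac1{\tau+X+Q(y)/(s\Lambda(y))}\right]\ge\frac{Q'(H)}{6w}.$$
Hence $Q'(H)\le6Rw\le w'/4$.

For $y\notin H$, we have $s'w'\Lambda(y)\le\frac{w'}{\tau w}Q(y)\le\frac{w'}{\tau^2}Q(y)$. Since $w'/\tau^2\ge1$,
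$$\psi_{Q'}(s'w')\le Q'(H)+\frac{w'}{\tau^2}\,\theta_j\le\frac{w'}2.$$
This proves (5).

By the AM–GM inequality, $w_L\le\tau\cdot385^L<1$. On the other hand, $s_Lw_L\ge\tau^{1-L}/2\ge2^{L^2+1}\ge2n$. So at $\ell=L$ the left side of (5) equals $1$ and the right side is below $1/2$, a contradiction. ∎

*Proof of Theorem 4.1.* Let the inputs be independent uniform bits, and condition on $T_1=t$. Let $X_j$ and $Y_j$ be the input and second message of the user whose first message landed in position $j$. The pairs $(X_j,Y_j)$ are independent.

By Claim 2.2, each value of $X_j$ has probability at least $1/(1+e)>1/4$. So for both values of $x$,
$$\Pr[X_j=x,\,Y_j=y]\ge\tfrac14\min(P_j^0(y),P_j^1(y)).$$
The law of $(X_j,Y_j)$ is therefore a mixture with a component of weight $\theta_j/2$ in which $X_j$ is uniform and independent of $Y_j$. Call $j$ *hidden* when this component is chosen. By Lemma 4.3 and a Chernoff bound, the number $h$ of hidden indices is at least $h_0=n\tau^2/32$ with probability $1-o(1)$.

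Now reveal all the $Y_j$, the set of hidden indices, and all inputs that are not hidden. The transcript can be generated from this information. Given it, the sum of the inputs is a known number plus $\mathrm{Bin}(h,1/2)$, which takes each value with probability at most $1/\sqrt h$. So for large $n$, any estimate is within $\sqrt{h_0}/50$ of the sum with probability at most $1/10$.

This holds for every $t$, so averaging over the inputs yields the required $\vec x$. Finally, $\sqrt{h_0}/50=\sqrt n\cdot2^{-O(\sqrt{\log n})}$. ∎

### 4.1 Roadblocks to Reducing Interaction

Our protocols need users to see the shuffler's output. Without that feedback, the argument of [BC20] extends to any number of rounds.

**Claim 4.4.** *If users ignore the earlier outputs in an $\varepsilon$-differentially private $r$-round single-message protocol, then an $\varepsilon$-differentially private local protocol simulates it exactly.*

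*Proof.* Let $\mathcal R(x)$ be a user's tuple of $r$ messages, and fix a tuple $\vec y$ in its support. The event that $T_t=(y_t,\dots,y_t)$ for all $t$ has probability $\prod_i\Pr[\mathcal R(x_i)=\vec y]$. Comparing the datasets $(x,x,\dots,x)$ and $(x',x,\dots,x)$ gives $\Pr[\mathcal R(x)=\vec y]\le e^\varepsilon\Pr[\mathcal R(x')=\vec y]$. So $\mathcal R$ is locally private, and the analyzer can do the shuffling itself. ∎

We have not determined the optimal error for three rounds. The proof of Theorem 3.3 does not carry over, because two random bijections satisfy $\Pr[a+b=0]=1/n!$, which is exponentially larger than $n^{1-n}$. We also note that Claim 4.2 uses the assumption that all users run the same algorithm. We make no claim about two-round protocols in which users have public identities.

## References

- [BBGN20] B. Balle, J. Bell, A. Gascón, K. Nissim. Private summation in the multi-message shuffle model. CCS 2020.
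- [BC20] V. Balcer, A. Cheu. Separating local & shuffled differential privacy via histograms. ITC 2020.
- [BEM+17] A. Bittau et al. Prochlo: Strong privacy for analytics in the crowd. SOSP 2017.
- [BHNS20] A. Beimel, I. Haitner, K. Nissim, U. Stemmer. On the round complexity of the shuffle model. TCC 2020.
- [BNO08] A. Beimel, K. Nissim, E. Omri. Distributed private data analysis: Simultaneously solving how and what. CRYPTO 2008.
- [CSS12] T.-H. H. Chan, E. Shi, D. Song. Optimal lower bound for differentially private multi-party aggregation. ESA 2012.
- [CSU+19] A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed differential privacy via shuffling. EUROCRYPT 2019.
- [CY22] A. Cheu, C. Yan. Pure differential privacy from secure intermediaries. TPDP 2022.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
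- [Ebe17] S. Eberhard. More on additive triples of bijections. arXiv:1704.02407.
- [EMM19] S. Eberhard, F. Manners, R. Mrazović. Additive triples of bijections, or the toroidal semiqueens problem. J. Eur. Math. Soc., 2019.
- [GGK+20] B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi, R. Pagh, A. Velingker. Pure differentially private summation from anonymous messages. ITC 2020.
- [GKM23] B. Ghazi, R. Kumar, P. Manurangsi. Pure-DP aggregation in the shuffle model: Error-optimal and communication-efficient. arXiv:2305.17634.
- [GMPV20] B. Ghazi, P. Manurangsi, R. Pagh, A. Velingker. Private aggregation from fewer anonymous messages. EUROCRYPT 2020.
- [IKOS06] Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai. Cryptography from anonymity. FOCS 2006.

## Appendix A. Weak Masking via Two Rank Vectors

For $v\in\mathbb Z_q^k$, let $h_v(g)=|\{i:v_i=g\}|$ and $\mathrm{disc}(v)=\sum_{g\in\mathbb Z_q}|h_v(g)-k/q|$. We first show that every vector can be written in many ways as a sum of two nearly balanced vectors.

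**Lemma A.1.** *Let $q=2^\ell$, $k\le n$ and $w\in\mathbb Z_q^k$. For uniformly random $v\in\mathbb Z_q^k$,*
$$\Pr\big[\mathrm{disc}(v)+\mathrm{disc}(w-v)\le4\ell q\big]\ge(n+1)^{-2\ell q}.$$

*Proof.* We use induction on $\ell$. When $\ell=0$, both discrepancies vanish.

For $\ell\ge1$, set aside at most $q$ coordinates so that each value of $w$ occurs an even number of times among the rest. After reordering, the rest has the form $(w',w')$. On these coordinates write $v=(v',\,v''+q/2)$, where $v'$ and $v''$ are independent and uniform and $q/2$ is added to every entry.

Call $v'$ *good* if the reductions of $v'$ and $w'-v'$ modulo $q/2$ have total discrepancy at most $2(\ell-1)q$. By induction, this has probability at least $(n+1)^{-(\ell-1)q}$.

The pair $(h_{v'},h_{w'-v'})$ takes at most $(n+1)^{2q}$ values. By Cauchy–Schwarz, $v'$ and $v''$ are both good and give the same pair with probability at least
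$$(n+1)^{-2(\ell-1)q-2q}=(n+1)^{-2\ell q}.$$

On this event, the value $g$ occurs $h_{v'}(g)+h_{v'}(g+q/2)$ times in $(v',v''+q/2)$. This is exactly the number of entries of $v'$ that are congruent to $g$ modulo $q/2$. So the discrepancy of $(v',v''+q/2)$ is twice that of $v'$ modulo $q/2$. The same holds for $(w'-v',\,w'-v''-q/2)$ and $w'-v'$. These two discrepancies total at most $4(\ell-1)q$.

Each coordinate that was set aside adds at most $2$ to each discrepancy. The total is therefore at most $4\ell q$. ∎

*Proof of Lemma 3.5.* Let $q=2^\ell$, and let $\mathcal B\subseteq\mathbb Z_q^n$ be the set of rearrangements of $(1,\dots,n)\bmod q$. Modulo $q$, the rank vectors $a$ and $b$ are independent and uniform on $\mathcal B$.

There are at most $(n+1)^q$ histograms, and the histogram of $\mathcal B$ maximizes the multinomial coefficient. Thus $|\mathcal B|\ge q^n/(n+1)^q$. Conditioning on $b$ and $\eta$ gives the upper bound
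$$F(w)\le1/|\mathcal B|\le(n+1)^q\,q^{-n}.$$

For the lower bound, Lemma A.1 provides at least $q^n(n+1)^{-2\ell q}$ vectors $v$ with $\mathrm{disc}(v)+\mathrm{disc}(w-v)\le4\ell q$. Members of $\mathcal B$ have discrepancy at most $q$. So by changing at most $D=(2\ell+1)q$ entries in total, we can turn $(v,w-v)$ into a pair $(a,b)\in\mathcal B^2$. Then $a+b$ differs from $w$ in at most $D$ positions, and
$$\Pr[\eta=w-a-b]\ge(1-n^{-4})^n\,(n^4q)^{-D}\ge\tfrac12(n^4q)^{-D}.$$

Each pair $(a,b)$ has probability at least $q^{-2n}$. It arises from at most $(nq)^D$ vectors $v$, since $v$ is within Hamming distance $D$ of $a$. Therefore
$$q^nF(w)\ge\tfrac12\,(n+1)^{-2\ell q}\,(n^5q^2)^{-D}=e^{-O(q\log^2n)}.\qquad∎$$
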